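\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\PA}{\mathit{PA}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\mathrm{cost}}

\title{Normality and the Knowability of Actual Causes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Definitions of actual causality with defaults stipulate that a contingency
counts only if it is at least as normal as the actual world. A condition of
this form is here derived from what passive observation can establish, with
ranks read as orders of magnitude of probability. For finite acyclic models
whose hidden factors act independently on successive blocks of variables, the
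exact order of magnitude of the experience needed to establish any claim about
a single case is determined. Suppose that the equations are deterministic and
that the observer cannot rule out any variable as a direct influence on the
effect. Then a single-conjunct Halpern-Pearl (HP) cause can be established
after boundedly many occurrences of the actual world if and only if it has a
witness that consults only worlds at least as normal as the actual one. For the
modified HP definition, an exact normality condition is obtained for every
known causal graph whose non-root variables are deterministic or are binary
with independent hidden noise.
\end{abstract}

\section{Introduction}

What people call a cause depends on what they take to be normal. If lightning
strikes a forest just as an arsonist drops a match, and either would have
started a fire, both are called causes. If a bodyguard puts antidote into
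coffee that nobody has poisoned, the antidote is not called a cause of the
drinker's survival. Yet the two stories have isomorphic structural equations
(Hiddleston 2005; Hitchcock 2007), so the definition of Halpern and Pearl
(2005), HP from now on, treats them alike. Halpern (2008) separated them by
ranking worlds according to normality, and admitting a contingency only if it
holds in a world at least as normal as the actual one. Halpern and Hitchcock
(2015) developed the proposal further.

The evidence for this condition consists of examples and psychological
findings, notably those of Kahneman and Miller (1986). It leaves open why
normality should matter, why the standard of comparison should be the actual
world, and which of the many worlds consulted by the HP definition should have
to meet that standard. Halpern and Hitchcock (2010) note that normality gives
the modeler a worrying amount of freedom. Blanchard and Schaffer (2017) argue
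that it reflects a cognitive bias and has no place in the definition.

I show that a normality condition can be derived from an objective
requirement. Imagine an observer who watches one case after another, seeing the
endogenous variables but not the context. When a world $s$ occurs, she may
assert that $A$ caused $B$ in that very case, in the plain HP sense, with no
reference to normality. She must rarely assert something false, whatever the
true probabilities are. Call the claim \emph{knowable} if she can assert it once
$s$ has occurred a bounded number of times, where the bound does not grow as
abnormal events become rarer. The basic intuition is that by then she has
probably seen the worlds that are at least as normal as $s$, and none of the
others. Turning this into an exact statement takes more, since hidden factors
may make the present case behave unlike the earlier ones, and since she can
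draw conclusions about worlds that she has never seen.

There are two main parts to the paper. The first is independent of the
definition of causality. It applies to finite acyclic models whose variables
fall into successive blocks, each with its own independent hidden factor. Let
an event of rank $k$ have probability of order $\eps^k$, and let $s$ have rank
$r$. I assign to every claim about the case at hand an \emph{evidential rank}
$d$, computed from the model and the ranking by linear programming.
Theorem~\ref{thm:main} shows that the number of occurrences of $s$ needed to
establish the claim is of order $\max(1,\eps^{r-d})$. Thus the claim is
knowable iff $d\le r$, and can be established at the first occurrence of $s$
iff $d<r$. A single observer, who is not told the ranking, attains these
bounds.

The second part computes the evidential rank of causal claims. Suppose that the
equations are deterministic and that the observer cannot rule out any variable
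as a direct influence on the effect. Then a single-conjunct HP cause is knowable
iff it has a witness all of whose consulted worlds are at least as normal as
the actual world (Theorem~\ref{thm:hp}). This is the condition of Halpern and
Hitchcock, extended from clause AC2(a) of the definition to clause AC2(b). The
extension removes an unwanted verdict in Halpern's example of the hundred
doctors. For the modified HP definition (Halpern 2015), I obtain an exact
condition for every known graph whose non-root variables are deterministic or
are binary with independent noise (Theorem~\ref{thm:mod}). There normality is
tested one mechanism at a time.

I end the introduction with some related work. Hitchcock and Knobe (2009)
explain the role of norms by the choice of good interventions, and Icard,
Kominsky, and Knobe (2017) by the way that people sample counterfactuals. The
reading of ranks as orders of magnitude is standard (Spohn 1988; Goldszmidt and
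Pearl 1996). Response functions and the linear-programming treatment of
counterfactuals are due to Balke and Pearl (1994). The closest technical
predecessors are the bounds of Tian and Pearl (2000) on the probability of
necessity and the conditions of Li et al.\ (2026) under which such bounds are
narrow. Sample sizes for estimating the bounds are studied by Li, Mao, and
Pearl (2022) and Cheng et al.\ (2026). Haghighat and Janzing (2026) study
explanations of rare events using interventional probabilities only. My notion
of reliability is in the spirit of statistical verifiability (Genin and Kelly
2017), which Ibeling and Icard (2021) use to prove limits on exact
counterfactual identification. That causal inference needs the alternative to
occur in the data is the familiar overlap requirement (Rosenbaum and Rubin
1983). To my knowledge, neither the exact exponent for arbitrary single-case
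claims nor its identification with a normality condition has appeared before.

Section~\ref{sec:models} reviews causal models. Section~\ref{sec:know} defines
knowability and states the general theorem. Sections~\ref{sec:hp}
and~\ref{sec:mod} apply it to actual causality, and Section~\ref{sec:disc}
concludes. Proofs are in the appendix.

\section{Causal Models}\label{sec:models}

A \emph{causal model} $M$ has exogenous variables, a set $\mathcal V$ of
endogenous variables, and an equation for each endogenous variable. All models
here are acyclic and have finitely many variables, each with a finite range. A
\emph{context} $\vec u$ is a setting of the exogenous variables. A
\emph{world} $s$ is a setting of the endogenous variables, and $s(\vec Y)$ is
the value that it gives to $\vec Y$. A context \emph{produces} the world that
solves the equations in that context. As usual,
$(M,\vec u)\models[\vec Y\leftarrow\vec y]\varphi$ means that $\varphi$ holds in
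the solution obtained after replacing the equations for $\vec Y$ by the
constants $\vec y$.

\begin{definition}[Halpern and Pearl 2005]\label{def:hp}
Let $\vec u$ produce $s$, let $\vec x=s(\vec X)$, and let $\varphi$ be true in
$s$. Then $\vec X=\vec x$ is a \emph{weak cause} of $\varphi$ in $(M,\vec u)$
if there are a set $\vec W\subseteq\mathcal V-\vec X$ and settings $\vec w$ and
$\vec x'$ such that
\begin{description}
\item[{\rm AC2(a).}]
$(M,\vec u)\models[\vec X\leftarrow\vec x',\vec W\leftarrow\vec w]\neg\varphi$;
\item[{\rm AC2(b).}]
$(M,\vec u)\models[\vec X\leftarrow\vec x,\vec W'\leftarrow\vec w,
\vec Z'\leftarrow s(\vec Z')]\varphi$ for all $\vec W'\subseteq\vec W$ and all
$\vec Z'\subseteq\mathcal V-(\vec X\cup\vec W)$, where $\vec w$ is restricted
to $\vec W'$.
\end{description}
The triple $(\vec W,\vec w,\vec x')$ is a \emph{witness}. It \emph{consults} the
worlds that result from the interventions in AC2(a) and AC2(b). A \emph{cause}
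is a weak cause with $\vec X$ minimal.
\end{definition}

The \emph{modified} definition (Halpern 2015) additionally requires
$\vec w=s(\vec W)$, which makes AC2(b) automatic. Under either definition, a
single conjunct is a cause iff it is a weak cause. I state the results for weak
causes, so as to cover conjunctions too.

Halpern (2008) adds a ranking $\kappa$, with higher ranks for less normal
worlds, and requires $\vec X=\vec x'\wedge\vec W=\vec w$ to hold in some world
of rank at most $\kappa(s)$. Halpern and Hitchcock (2015) use a partial
preorder $\succeq$, and require the world $s'$ consulted in AC2(a) to satisfy
$s'\succeq s$. I impose neither requirement. ``Cause'' always has its plain
meaning below.

Throughout, I assume that $\mathcal V$ is partitioned into \emph{blocks}
$V_1,\dots,V_n$, with one exogenous variable $U_i$ for each block. The
equations for $V_i$ mention only $U_i$, variables in $V_i$, and a set
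$\PA_i\subseteq V_1\cup\dots\cup V_{i-1}$. Solving them gives
\[
V_i=F_i(\PA_i,U_i).
\]
Variables within a block can be confounded in any way. I call the values of
$U_i$ \emph{types} and the settings of $\PA_i$ \emph{inputs}. For an input $b$
and a setting $v$ of $V_i$, the \emph{cell} $(b,v)$ is the set of types $u$
with $F_i(b,u)=v$. Ignorance of an equation is represented by having a type for
each candidate equation.

A \emph{population} $\pi=\pi_1\times\dots\times\pi_n$ is a product distribution
on contexts. Write $q_i^\pi(v\mid b)$ for the $\pi_i$-probability of the cell
$(b,v)$. When the block is clear, $\pi(b)$ is the probability that $\PA_i=b$,
and $\pi(b,v)=\pi(b)q_i^\pi(v\mid b)$ is the probability that also $V_i=v$.

A \emph{ranking} gives each type a rank
$\kappa_i(u)\in\{0,1,2,\dots,\infty\}$, with some type of rank $0$ in each
block. A context has rank $\sum_i\kappa_i(u_i)$. The rank of an event, such as
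a world $s$ or an input $b$, is the least rank of a context in which it holds;
it is written $\kappa(s)$ or $\kappa(b)$. Let $\kappa_i(v\mid b)$ be the least
rank of a type in the cell $(b,v)$. The minimum of the empty set is $\infty$.

A \emph{realization} of the ranking is a family of populations $\pi^\eps$, for
$0<\eps<1$, such that for some constant $c$ and all types $u$,
\[
c^{-1}\eps^{\kappa_i(u)}\le\pi_i^\eps(u)\le c\,\eps^{\kappa_i(u)},
\]
where $\eps^\infty=0$. An event of rank $k$ then has probability
$\Theta(\eps^k)$.

\section{A Formal Definition of Knowability}\label{sec:know}

\subsection{Reliable observers}

Fix a model $M$ and a world $s$. A \emph{claim} $C$ is a set of contexts that
produce $s$. Examples are the contexts in which a given counterfactual is true,
and those in which $A$ is a cause of $B$ according to some definition.

Contexts are drawn independently from a population $\pi$. An observer knows $M$
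but not $\pi$, and sees only the worlds produced. Whenever $s$ occurs, she may
assert that the current context is in $C$. Formally, an \emph{observer} maps
each finite sequence of worlds to a probability of asserting. Let
$\alpha_t(\pi)$ be the probability that she asserts at the $t$th occurrence of
$s$. Given all that she has seen, the context at that occurrence has
distribution $\pi(\cdot\mid s)$. So the probability of a false assertion is
$\alpha_t(\pi)\,\pi(\neg C\mid s)$.

\begin{definition}
An observer is \emph{$\delta$-reliable} if
$\alpha_t(\pi)\,\pi(\neg C\mid s)\le\delta$ for all $t\ge1$ and all populations
$\pi$ with $\pi(s)>0$. Given a realization of a ranking with $\kappa(s)<\infty$,
the claim $C$ is \emph{knowable} if for every $\delta>0$ there are a
$\delta$-reliable observer and a number $t$ such that
$\alpha_t(\pi^\eps)\ge1-\delta$ for all sufficiently small $\eps$. It is
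\emph{knowable at first sight} if we can always take $t=1$.
\end{definition}

Reliability is required in all populations, so the observer cannot take any
default for granted. In particular, she cannot assume that a mechanism is
deterministic, even when it is.

\subsection{The evidential rank of a claim}

Fix a ranking with $r=\kappa(s)<\infty$. Put
\[
a_i=s(\PA_i),\qquad y_i=s(V_i),\qquad k_i=\kappa_i(y_i\mid a_i).
\]
Thus $k_i$ measures how abnormally block $i$ actually behaved, and
$r=\sum_ik_i$. Call a type of block $i$ \emph{normal} if its rank is at most
$k_i$.

To dismiss a type as an explanation of the present case, the observer has to
show that its probability is small compared to $\eps^{k_i}$. Her information
comes from the probabilities of cells. Define the \emph{cost} of a cell by
\[
\cost_i(b,v)=\kappa(b)+2k_i-\min(\kappa_i(v\mid b),\,k_i).
\]
Intuitively, $\eps^{-\cost_i(b,v)}$ observations are what it takes to estimate
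the probability of the cell to within $\eps^{k_i}$.

\begin{definition}
Let $d\ge-1$ be an integer. A \emph{$d$-test} for block $i$ is a nonnegative
function on its types that vanishes on all normal types and is a linear
combination of the constant function and indicators of cells of cost at most
$d$. A type is \emph{$d$-live} if every $d$-test vanishes on it. A context is
\emph{$d$-live} if it produces $s$ and all its types are $d$-live. The
\emph{evidential rank} $d(C)$ is the least $d\ge-1$ such that $C$ contains every
$d$-live context, and is $\infty$ if there is no such $d$.
\end{definition}

Whether a type is $d$-live is a linear feasibility problem. Since costs are
nonnegative, $d(C)=-1$ just when $C$ contains every context that produces $s$.
The simplest test is the indicator of a cell that contains no normal type.
Knowledge of a mechanism supplies others. For example, suppose that the only
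types for a symptom are ``never'', ``always'', and ``exactly when exposed''.
The indicator of the third type is then the difference of the indicators of two
cells, so that type may be dismissed by comparing two frequencies.

\begin{theorem}\label{thm:main}
Fix a model $M$ with blocks as in Section~\ref{sec:models}, a world $s$, and a
claim $C$. For a ranking with $\kappa(s)<\infty$, write $r=\kappa(s)$ and
$d=d(C)$.
\begin{enumerate}
\item[(a)] For each $\delta\in(0,1)$ there is a $\delta$-reliable observer,
depending only on $M$, $s$, $C$, and $\delta$, with the following property. For
every realization of a ranking with $r,d<\infty$, there are
$\Lambda,\eps_0>0$ such that
\[
\alpha_t(\pi^\eps)\ge1-\delta
\quad\text{whenever } \eps\le\eps_0 \text{ and } t\ge\Lambda\eps^{r-d}.
\]
\item[(b)] For every realization of a ranking with $r<\infty$ and $d\ge0$, and
every $\Lambda>0$, there is a $\beta>0$ such that, for all $\delta$, every
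$\delta$-reliable observer has
\[
\alpha_t(\pi^\eps)\le\tfrac12+\delta/\beta
\quad\text{whenever } t\le\Lambda\eps^{r-d}.
\]
If $d=\infty$, this holds for all $t$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:main}
$C$ is knowable iff $d(C)\le\kappa(s)$. It is knowable at first sight iff
$d(C)<\kappa(s)$.
\end{corollary}

In particular, knowability depends only on the ranking, not on its realization.
The boundary is also robust. If a bounded number of occurrences of $s$ is not
enough, then neither is $o(1/\eps)$.

\section{Deriving the normality condition}\label{sec:hp}

Now suppose that the observer knows a directed acyclic graph $G$ on
$\mathcal V$ that contains all direct influences, but knows nothing else about
the equations. Her knowledge is described by the \emph{free model} of $G$. The
roots of $G$ form one block, whose types are their joint settings; the roots
may thus be arbitrarily correlated. Every other variable $Y$ is a block by
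itself, whose types are all the functions from settings of its parents $\PA_Y$
to values of $Y$. A context of the free model is just an ordinary system of
equations together with values for the roots. I write $a_Y$, $k_Y$, and
$\kappa_Y$ for the quantities attached to the block $\{Y\}$.

\begin{lemma}\label{lem:free}
A context of the free model is $d$-live iff it agrees with $s$ on the roots
and, for every non-root $Y$ and input $b$, its function for $Y$ maps $b$ into
\[
L^d_Y(b)=
\begin{cases}
\{s(Y)\} & \text{if } b=a_Y,\\
\{v:\kappa_Y(v\mid b)\le k_Y\} & \text{if } b\ne a_Y \text{ and }
   \kappa(b)+k_Y\le d,\\
\text{the whole range of } Y & \text{otherwise.}
\end{cases}
\]
\end{lemma}

Call a non-root $Y$ \emph{deterministic} if only one of its types has finite
rank; in that case $k_Y=0$. If all non-roots are deterministic, we are in the
setting of the usual examples: there is one true system of equations, and an
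arbitrary ranking of the settings of the roots. Exactly one context $\vec u^*$
of finite rank then produces $s$.

\begin{theorem}\label{thm:hp}
Consider the free model of $G$, a ranking in which all non-roots are
deterministic, and a world $s$ of finite rank. Let $E\notin\vec X$ be a non-root
with at least two values, and let $C$ be the claim that $\vec X=s(\vec X)$ is a
weak cause of $E=s(E)$ according to Definition~\ref{def:hp}. Then
\[
d(C)\ \le\ \min_{\text{witnesses in }\vec u^*}\
\max\{\kappa(s'): s'\ne s \text{ is consulted by the witness}\}.
\]
If every other variable is a parent of $E$ in $G$, then equality holds. In that
case:
\begin{enumerate}
\item[(a)] $C$ is knowable iff some witness in $\vec u^*$ consults only worlds
$s'$ with $\kappa(s')\le\kappa(s)$;
\item[(b)] $C$ is knowable at first sight iff some witness in $\vec u^*$
consults, apart from $s$, only worlds $s'$ with $\kappa(s')<\kappa(s)$.
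\end{enumerate}
\end{theorem}

The hypothesis on $G$ does not say that $E$ depends on every variable. It says
that the observer has not been told of any variable on which $E$ does not
directly depend.

Under this hypothesis, every knowable single-conjunct cause passes both of the
normality tests recalled in Section~\ref{sec:models}. The only difference from
the test of Halpern and Hitchcock is that the worlds of AC2(b) are tested too.
For a common class of examples, even this difference disappears.

\begin{corollary}\label{cor:hh}
Suppose that $E$ is the only non-root, has at least two values, and has all the
roots as parents. Fix a deterministic equation for $E$, and identify the worlds
satisfying it with the settings of the roots. Let $\succeq$ be the
componentwise product of preorders on the ranges of the roots. For a root $X$,
the following are equivalent.
\begin{enumerate}
\item[(i)] $X=s(X)$ is a cause of $E=s(E)$ in the sense of Halpern and
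Hitchcock (2015).
\item[(ii)] The claim that $X=s(X)$ is an HP cause of $E=s(E)$ is knowable for
every finite-valued ranking of these worlds such that $s_1\succeq s_2$ implies
$\kappa(s_1)\le\kappa(s_2)$.
\end{enumerate}
\end{corollary}

In the following examples, all variables other than the effect are its parents
in $G$.

\begin{example}
In the forest fire, let the rank of a world be the number of sources of
ignition. The actual world has rank $2$. The witness for the lightning, in which
the match is not dropped, consults two other worlds, of ranks $0$ and $1$. So
the lightning is knowably a cause, at first sight, and so is the match. In the
story of the bodyguard, every witness consults the world with poison and no
antidote. If that world is less normal than the actual one, the antidote is not
knowably a cause.
\end{example}

\begin{example}
In a footnote, Halpern (2008) considers requiring contingencies to be strictly
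more normal than the actual world. He rejects this because of a 6--5 vote in
which all voting patterns are equally normal. Theorem~\ref{thm:hp} gives a
meaning to both versions. Each majority vote is knowably a cause of the outcome,
but this cannot be known at first sight.
\end{example}

\begin{example}\label{ex:doctors}
In Halpern's hospital there are 100 doctors. The root $A_j$ says whether doctor
$j$ is assigned to a patient, and the root $T_j$ whether she treats him. He
stays sick iff nobody treats him. The world with no assignment and no treatment
has rank $0$. Worlds with one assigned doctor have rank $1$ if she alone treats
him, and rank $2$ if nobody does. Let all other worlds have rank at least $3$.
In fact, doctor 1 is assigned and nobody treats the patient.

The ranking is meant to single out doctor 1. But as stated, the 2008 definition
also accepts $T_2=0$ as a cause of the sickness: take $\vec W=\emptyset$, and
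note that $T_2=1$ holds in a world of rank $1$. Testing the world of AC2(a) does
not help with this ranking, since a witness can reassign the patient to
doctor~2.

The derived condition gives the intended answer with the same ranking. The
claim about $T_1=0$ is knowable, with $\vec W=\emptyset$. For $T_2=0$, the only
sufficiently normal world that can serve in AC2(a) is the one where doctor 2 is
assigned and treats. So the witness must set $A_2$ to $1$. With
$\vec W'=\{A_2\}$, it then consults a world with two assigned doctors, whose
rank is at least $3$.

The condition is also more cautious elsewhere. If doctor 1 is assigned and does
treat the patient, then $A_1=1\wedge T_1=1$ is knowably a weak cause of his
recovery, but $T_1=1$ alone is not. The observer has not yet seen either
conjunct without the other.
\end{example}

\begin{example}
Hitchcock (2007) describes an accomplice who poisons a drink only because an
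antidote has already been added. He models the accomplice's policy by an
equation, while Halpern (2008) prefers a default. Every witness for the antidote
consults the world with poison and no antidote. The equation gives that world
rank $\infty$, and the default gives it a rank above that of the actual world.
Either way the antidote is not knowably a cause. The two devices agree because
they deprive the observer of the same evidence.
\end{example}

\section{Dealing with noise and known structure}\label{sec:mod}

An observer who knows a sparse graph can combine what she has seen of different
mechanisms in different worlds. Theorem~\ref{thm:main} and Lemma~\ref{lem:free}
still determine what she can know. For Definition~\ref{def:hp}, however, the
answer cannot always be traced to a single witness.

\begin{example}\label{ex:cases}
Let $X,S,R$ be binary roots. Let $A=X+S$ have parents $X,S$, and let the binary
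variable $E=g(A,R)$ have parents $A,R$. In fact, $g$ is $0$ only at $(0,0)$. The
settings $000$, $110$, $101$, and $011$ of $(X,S,R)$ have rank $0$, and the rest
have rank $1$. The actual setting is $000$.

In every $0$-live context, $A=X+S$, $g(0,0)=0$, and $g(2,0)=1$, while $g(1,0)$
and $g(0,1)$ are unconstrained. If $g(1,0)=1$, then $X=0$ is a cause of $E=0$
with $\vec W=\emptyset$. If $g(1,0)=0$, it is a cause under the contingency
$S=1$. So it is knowably a cause. But no witness works in all $0$-live contexts.
Such a witness could not fix $A$ or $E$, and could not set $R$ to $1$, since
$g(0,1)$ may be $1$. It would then need $g(1,0)=0$ if it set $S$ to $1$, and
$g(1,0)=1$ otherwise.
\end{example}

With the modified definition, this cannot happen, even if binary variables are
subject to hidden noise. Fix $\vec X$ and a formula $\varphi$ true in $s$.

\begin{definition}
A world $s'$ is a \emph{forced alternative} if $\varphi$ is false in $s'$ and
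every variable $Y\notin\vec X$ with $s'(Y)\ne s(Y)$ satisfies the following:
\begin{description}
\item[{\rm FA1.}] $Y$ is a non-root, and its input $b_Y=s'(\PA_Y)$ has finite
rank;
\item[{\rm FA2.}] $s'(Y)$ is the only value $v$ with
$\kappa_Y(v\mid b_Y)\le k_Y$.
\end{description}
The \emph{height} of $s'$ is the maximum of $\kappa(b_Y)+k_Y$ over these
variables $Y$, or $-1$ if there are none.
\end{definition}

\begin{theorem}\label{thm:mod}
Consider the free model of any graph $G$, a ranking in which every non-root is
binary or deterministic, and a world $s$ of finite rank. Let $C$ be the claim
that $\vec X=s(\vec X)$ is a weak cause of $\varphi$ according to the modified
definition. Then $d(C)$ is the least height of a forced alternative. In
particular, $C$ is knowable iff there is a forced alternative of height at most
$\kappa(s)$.
\end{theorem}

In the deterministic case, the condition says that there is a witness in which
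each variable changed by its equation receives an input that occurs in some
world at least as normal as the actual one. This has just the form of the 2008
test, applied to the input of each mechanism instead of to the contingency.

Note also that the condition mentions no equations. When $\kappa(b)$ is finite,
$\kappa_Y(v\mid b)$ is the rank of $\PA_Y=b\wedge Y=v$ minus $\kappa(b)$. So
the knowable causes are determined by the graph and the ranking of worlds.

\begin{example}
Suzy and Billy both throw rocks at a bottle, and Suzy's arrives first. With
variables for throwing, hitting, and shattering, the equations are
$\mathit{SH}=\mathit{ST}$, $\mathit{BH}=\mathit{BT}\wedge\neg\mathit{SH}$, and
$\mathit{BS}=\mathit{SH}\vee\mathit{BH}$. The modified definition makes Suzy's
throw a cause by holding $\mathit{BH}$ at $0$. In the resulting world Billy
throws alone and misses. That world has rank $\infty$, so a test of the whole
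world rejects it. But the only variables changed by their equations are
$\mathit{SH}$ and $\mathit{BS}$, and both receive the inputs that they have when
nobody throws. If that world is at least as normal as the actual one, Suzy's
throw is knowably a cause.
\end{example}

\begin{example}
Let a binary exposure $X$ be the only parent of a binary disease $Y$, which is
subject to hidden noise. In fact $X=Y=1$. By Theorem~\ref{thm:mod}, the exposure
is knowably a cause of this case of the disease iff
\[
\kappa_Y(1\mid X=0)>\kappa_Y(1\mid X=1)
\quad\text{and}\quad
\kappa(X=0)\le\kappa(X=1).
\]
The first inequality is the order-of-magnitude form of the lower bound of Tian
and Pearl (2000) on the probability of necessity. The second says that the
exposure is no more routine than its absence, in line with the observation of
Kahneman and Miller (1986).
\end{example}

\section{Discussion}\label{sec:disc}

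Normality was added to the HP definition in order to fit intuitions. The results
here show that, in the settings of Theorems~\ref{thm:hp} and~\ref{thm:mod},
comparison with the normality of the actual world is exactly what separates the
causal claims that a passive observer can establish, after boundedly many
repetitions of a case, from those that she cannot. On this reading the ranking
is not up to the modeler; it is fixed by the frequencies in the population.

The argument concerns statistical normality only, and says nothing about moral
or legal norms. A claim that is not knowable may well be true, and may be
established by experiment or by longer experience; Theorem~\ref{thm:main} says
how much longer. The constants in that theorem depend on the model and can be
large. Finally, I have assumed that hidden factors act independently on
successive blocks. With overlapping hidden common causes, the constraints on the
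observed distribution are no longer linear. It would be interesting to know for
which such structures knowability still depends only on ranks.

\appendix
\section{Appendix: Proofs}

The upper bound in Theorem~\ref{thm:main} uses a confidence set. The lower bound
uses Le Cam's two-point method, with the second population supplied by Farkas'
lemma. I rely on three standard facts.
\begin{itemize}
\item \emph{Wald's second identity} (Durrett 2019). If $\xi_1,\xi_2,\dots$ are
values of one function at independent, identically distributed observations,
with mean $0$ and finite variance $\sigma^2$, and $T$ is a stopping time with
finite mean, then $\mathbf E(\xi_1+\dots+\xi_T)^2=\sigma^2\,\mathbf ET$.
\item \emph{Hellinger distance} (Tsybakov 2009, Section 2.4). Let
$H^2(P,Q)=\sum_z(\sqrt{P(z)}-\sqrt{Q(z)})^2$. The total variation distance
between the $N$-fold products of $P$ and $Q$ is at most $\sqrt{N H^2(P,Q)}$.
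\item \emph{Farkas' lemma}. A polyhedral cone $K$ equals $K^{\circ\circ}$, where
$K^\circ=\{h:\langle h,z\rangle\le0\text{ for all }z\in K\}$.
\end{itemize}
Let $T$ be the time of the $t$th occurrence of $s$. In population $\pi$, we have
$\mathbf ET=t/\pi(s)$. A context produces $s$ iff each $u_i$ lies in the cell
$(a_i,y_i)$. For such a context,
\begin{equation}\label{eq:post}
\pi(\vec u\mid s)=\prod_i\frac{\pi_i(u_i)}{q^\pi_i(y_i\mid a_i)}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
\emph{The observer.} Let $J$ be three times the number of triples $(i,b,v)$, let
$B=(J+1)/\delta$, and let $A=B^2$. Among the first $T$ worlds, let $N_b$ count
those with $\PA_i=b$, and let $N_{b,v}$ count those with also $V_i=v$. Say that
a population $\pi$ \emph{fits} if, for every cell of every block,
\begin{align}
(N_b-T\pi(b))^2&\le AT\pi(b),\label{eq:f1}\\
(N_{b,v}-T\pi(b,v))^2&\le AT\pi(b,v),\label{eq:f2}\\
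(N_{b,v}-N_b\,q_i^\pi(v\mid b))^2&\le AT\pi(b,v).\label{eq:f3}
\end{align}
The observer asserts iff every fitting population $\pi$ with $\pi(s)>0$ has
$\pi(\neg C\mid s)\le\delta$.

\emph{Reliability.} Let $\pi$ be the true population. Each left side above is
the square of a sum of $T$ terms of mean $0$, whose variance is at most the
probability $p$ on the corresponding right side. By Wald's identity and Markov's
inequality, it exceeds $Bpt/\pi(s)$ with probability at most $1/B$. Markov's
inequality, applied to the number of occurrences of $s$ in the first
$\lfloor t/(B\pi(s))\rfloor$ cases, shows that $T<t/(B\pi(s))$ with probability
at most $1/B$. Hence, with probability at least $1-\delta$,
\begin{equation}\label{eq:good}
\text{the true population $\pi$ fits, and } T\ge t/(B\pi(s)).
\end{equation}
If $\pi(\neg C\mid s)>\delta$, the observer asserts only when $\pi$ does not
fit, so $\alpha_t(\pi)\le\delta$. Thus she is $\delta$-reliable.

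\emph{Assertion.} Let the true population be $\pi^\eps$, let $\Lambda\ge1$ and
$t\ge\Lambda\eps^{r-d}$, and suppose that (\ref{eq:good}) holds. It suffices to
show that the observer asserts if $\Lambda$ is large and $\eps$ is small.
Implicit constants below may depend on $M$, $s$, $C$, $\delta$, and the
realization, but not on $\eps$, $t$, $\Lambda$, or the data. Let $\pi$ be any
fitting population with $\pi(s)>0$. Abbreviate its cell probabilities by $q$,
and those of $\pi^\eps$ by $q^\eps$.

If $N\ge1$ and $(N-x)^2\le Ax$, then $x^2+N^2\le(2N+A)x$, and so
\begin{equation}\label{eq:ratio}
N/(A+2)\le x\le(A+2)N.
\end{equation}
Since $s$ has occurred, $N_{a_i}\ge N_{a_i,y_i}\ge1$. Apply (\ref{eq:ratio}) to
(\ref{eq:f1}) and (\ref{eq:f2}), for both populations. This gives
\begin{equation}\label{eq:den}
q_i(y_i\mid a_i)\ \ge\ (A+2)^{-4}\,q_i^\eps(y_i\mid a_i)\ =\ \Omega(\eps^{k_i}).
\end{equation}

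Next consider a cell $(b,v)$ of block $i$ of cost at most $d$. Put $k=k_i$ and
$j=\min(\kappa_i(v\mid b),k)$, so that $\kappa(b)-d\le j-2k\le0$. By
(\ref{eq:good}), $T=\Omega(\Lambda\eps^{-d})$. Hence
$T\pi^\eps(b)=\Omega(\Lambda\eps^{j-2k})$. For large $\Lambda$, this is at least
$4A$, and (\ref{eq:f1}) gives
\[
N_b\ \ge\ T\pi^\eps(b)/2\ =\ \Omega(\Lambda\eps^{j-2k}).
\]
In particular, $N_b\ge1$. By (\ref{eq:f1}) and (\ref{eq:ratio}),
$T\pi(b)\le(A+2)N_b$, so (\ref{eq:f3}) yields
$|N_{b,v}/N_b-q|\le(A+1)\sqrt{q/N_b}$. The same holds for $q^\eps$. Adding the
two inequalities gives
$|q-q^\eps|\le(A+1)(\sqrt q+\sqrt{q^\eps})/\sqrt{N_b}$, and hence
$|\sqrt q-\sqrt{q^\eps}|\le(A+1)/\sqrt{N_b}$. Since $q^\eps=O(\eps^j)$ and
$j\le k$,
\begin{equation}\label{eq:cell}
|q-q^\eps|=O\Bigl(1/N_b+\sqrt{q^\eps/N_b}\Bigr)=O(\Lambda^{-1/2}\eps^{k}).
\end{equation}

Sums and positive multiples of $d$-tests are $d$-tests. So we can fix a $d$-test
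$h_i$ that is at least $1$ on every type of block $i$ that is not $d$-live.
Because $h_i$ vanishes on types of rank at most $k_i$, its expectation under
$\pi_i^\eps$ is $O(\eps^{k_i+1})$. Because it is a combination of a constant and
indicators of cells of cost at most $d$, (\ref{eq:cell}) shows that its
expectation under $\pi_i$ is $O((\eps+\Lambda^{-1/2})\eps^{k_i})$. By
(\ref{eq:post}) and (\ref{eq:den}),
\[
\pi(U_i\text{ is not $d$-live}\mid s)=O(\eps+\Lambda^{-1/2}).
\]
Since $C$ contains every $d$-live context, summing over $i$ gives
$\pi(\neg C\mid s)=O(\eps+\Lambda^{-1/2})$, uniformly over fitting populations.
This is at most $\delta$ when $\Lambda$ is large and $\eps$ is small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
If $d<\infty$, let $\ell=d-1$. Otherwise let $\ell\ge0$ exceed every finite
cost. In both cases there is an $\ell$-live context $\vec u\notin C$. I
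construct a population that is hard to distinguish from $\pi^\eps$, but in which
$\vec u$ has substantial probability given $s$. Implicit constants here do not
depend on $\eps$, $t$, $\delta$, the observer, or the parameter $\gamma$ below.

\emph{The perturbation.} Fix a block $i$, and work in the space of real
functions on its types. Let $S$ be the span of the constant function and the
indicators of cells of cost at most $\ell$. Let
\[
K=\{\mu+\nu:\ \mu\in S^\perp,\ \nu\le0\text{ on every type that is not normal}\}.
\]
This is a polyhedral cone. Its polar consists of the members of $S$ that are
zero on normal types and nonnegative elsewhere, that is, of the $\ell$-tests.
They all vanish at $u_i$, so by Farkas' lemma the indicator of $u_i$ lies in
$K$. Thus there is a function $\mu_i$ such that
\begin{itemize}
\item $\mu_i$ sums to $0$, both over all types and over each cell of cost at
most $\ell$;
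\item $\mu_i\ge0$ on types that are not normal, and $\mu_i(u_i)\ge1$ if $u_i$ is
not normal.
\end{itemize}
Let $c$ be the constant of the realization. Take $\gamma\in(0,1]$ with
$\gamma|\mu_i|\le1/(2c)$ everywhere, for all $i$, and put
\[
\pi_i'=\pi_i^\eps+\gamma\eps^{k_i}\mu_i .
\]
A normal type has $\pi_i^\eps$-probability at least $\eps^{k_i}/c$. So $\pi_i'$
is a probability distribution, and
$\pi_i'(u_i)\ge\min(\gamma,1/(2c))\,\eps^{k_i}$. Write $q'$ for the cell
probabilities of the population $\pi'$. Then
$q_i'(y_i\mid a_i)=O(\eps^{k_i})$. By (\ref{eq:post}), there is a $\beta>0$,
depending on $\gamma$ but not on $\eps$, with $\pi'(\vec u\mid s)\ge\beta$.
Every $\delta$-reliable observer therefore has
\begin{equation}\label{eq:silent}
\alpha_t(\pi')\le\delta/\beta\quad\text{for all }t.
\end{equation}

\emph{Indistinguishability.} Let $P_i$ be the distribution on worlds obtained by
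using $\pi^\eps$ for blocks $1,\dots,i$ and $\pi'$ for the later blocks. Thus
$P_n$ comes from $\pi^\eps$ and $P_0$ from $\pi'$. The probability of a world is
a product of one cell probability from each block, and $P_i$ and $P_{i-1}$
differ only in the $i$th factor. Summing out the other blocks gives
\begin{equation}\label{eq:hell}
H^2(P_i,P_{i-1})=\sum_{b,v}\pi^\eps(b)
\Bigl(\sqrt{q_i^\eps(v\mid b)}-\sqrt{q_i'(v\mid b)}\Bigr)^2 .
\end{equation}
Cells of cost at most $\ell$ contribute nothing, since their probabilities are
unchanged. Cells of infinite cost contribute nothing, since $\pi^\eps(b)=0$. If
$d=\infty$, it follows that $P_0=P_n$, and (\ref{eq:silent}) completes the
proof.

Suppose that $d<\infty$. Every remaining cell has cost at least $d$. For such a
cell, $\Delta=|q_i'(v\mid b)-q_i^\eps(v\mid b)|=O(\gamma\eps^{k_i})$. If
$\kappa_i(v\mid b)\ge k_i$, bound the square in (\ref{eq:hell}) by $\Delta$.
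Otherwise bound it by
$\Delta^2/q_i^\eps(v\mid b)=O(\gamma\eps^{2k_i-\kappa_i(v\mid b)})$. In both
cases the cell contributes $O(\gamma\eps^{\cost_i(b,v)})$. Hence
$H^2(P_i,P_{i-1})=O(\gamma\eps^d)$.

Let $t\le\Lambda\eps^{r-d}$ and
$N=\lceil4t/\pi^\eps(s)\rceil=O(\Lambda\eps^{-d})$. By the triangle inequality,
the $N$-fold products of $P_0$ and $P_n$ are at total variation distance
$O(\sqrt{\gamma\Lambda})$. Choose $\gamma$ so small that this is at most $1/4$;
this fixes $\beta$. Under $\pi^\eps$, Markov's inequality shows that $T>N$ with
probability at most $1/4$. Whether $T\le N$, and the probability of asserting at
$T$ in that case, are determined by the first $N$ worlds. Therefore
\[
\alpha_t(\pi^\eps)\le\tfrac14+\tfrac14+\alpha_t(\pi')\le\tfrac12+\delta/\beta.
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
If $d\le r$, apply part (a) with $t=\lceil\Lambda\rceil$. If $d<r$, then $t=1$
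works once $\eps\le1/\Lambda$. For the converses, apply part (b) with
$\Lambda=1$, and choose $\delta$ with $\frac12+\delta/\beta<1-\delta$. If $d>r$,
every fixed $t$ is covered by part (b) for small $\eps$. If $d\ge r$, then $t=1$
is covered for all $\eps$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:free}]
A context produces $s$ iff it agrees with $s$ on the roots and each of its
functions maps $a_Y$ to $s(Y)$. The type of the root block is then normal, and
hence $d$-live. Fix a non-root $Y$, and let $I=\{b:\kappa(b)+k_Y\le d\}$. Since
$\kappa_Y(s(Y)\mid a_Y)=k_Y$, it remains to show that a function $f$ is $d$-live
iff $\kappa_Y(f(b)\mid b)\le k_Y$ for all $b\in I$.

If this fails at some $b\in I$, then the cell $(b,f(b))$ contains no normal type
and has cost $\kappa(b)+k_Y\le d$. Its indicator is a $d$-test that does not
vanish at $f$.

Conversely, suppose that it holds, and let $h$ be a $d$-test. A cell with input
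$b$ has cost at least $\kappa(b)+k_Y$, so $h$ has the form
$h(g)=h_0+\sum_{b\in I}h_b(g(b))$. Every normal type $g$ attains the minimum
value $0$ of $h$. Since all functions are types, $g(b)$ must minimize $h_b$ for
each $b\in I$. For each $b\in I$, some normal type agrees with $f$ at $b$. So
$f(b)$ minimizes $h_b$ for every $b\in I$, and $h(f)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hp}]
Write $\vec x=s(\vec X)$ and $e=s(E)$, and let $f_Y$ be the function for $Y$ in
$\vec u^*$. By Lemma~\ref{lem:free}, a context is $d$-live iff it agrees with
$s$ on the roots and agrees with each $f_Y$ at $a_Y$ and at all inputs of rank
at most $d$.

Suppose that a witness in $\vec u^*$ consults only $s$ and worlds of rank at
most $d<\infty$. Every $d$-live context agrees with $\vec u^*$ on the roots and
on all inputs that occur in these worlds. Each of these worlds therefore solves
the corresponding intervened equations in that context as well. Solutions are
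unique, so the same witness works there. Thus $d(C)\le d$.

Now suppose that every other variable is a parent of $E$, so that $E$ has no
children, and that $d=d(C)<\infty$. Choose a value $e'\ne e$. Call an input $b$
of $E$ \emph{unseen} if $b\ne a_E$ and $\kappa(b)>d$. Obtain $\vec u$ from
$\vec u^*$ by replacing $f_E$ with
\[
g(b)=
\begin{cases}
f_E(b)&\text{if $b$ is not unseen},\\
e'&\text{if $b$ is unseen and } b(\vec X)=\vec x,\\
e&\text{if $b$ is unseen and } b(\vec X)\ne\vec x.
\end{cases}
\]
Then $\vec u$ is $d$-live, so it has a witness $(\vec W,\vec w,\vec x')$.
Comparing AC2(a) with the instance $\vec W'=\vec W$, $\vec Z'=\emptyset$ of
AC2(b) shows that $\vec x'\ne\vec x$ and $E\notin\vec W$.

Let $s'$ be a world consulted by this witness in $\vec u$, and let
$b=s'(\PA_E)$. We may assume that the intervention leading to $s'$ does not set
$E$. For if $E\in\vec Z'$, deleting it gives another instance of AC2(b), in
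which $E$ still has value $e$ and the other variables are unaffected. Thus
$s'(E)=g(b)$. In AC2(a) we have $b(\vec X)\ne\vec x$ and $g(b)\ne e$. In AC2(b)
we have $b(\vec X)=\vec x$ and $g(b)=e$. In neither case can $b$ be unseen. So
$s'(E)=f_E(b)$. As $b$ specifies all the other variables, either $s'=s$ or
$\kappa(s')=\kappa(b)\le d$.

The contexts $\vec u$ and $\vec u^*$ differ only at unseen inputs. Hence the
same interventions lead to the same worlds in $\vec u^*$. We thus have a witness
in $\vec u^*$ that consults only $s$ and worlds of rank at most $d$, which
proves equality. Parts (a) and (b) follow from Corollary~\ref{cor:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hh}]
Suppose that the world $s'$ consulted by a witness in AC2(a) satisfies
$s'\succeq s$. In each world $s''$ consulted in AC2(b), every root has either
its value in $s$ or its value in $s'$. Since $\succeq$ is componentwise,
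$s''\succeq s$. So Theorem~\ref{thm:hp}(a) gives (ii). Conversely, give rank $0$
to the worlds $s'\succeq s$ and rank $1$ to the rest. By transitivity, this is
one of the rankings in (ii). Applying Theorem~\ref{thm:hp}(a) to it gives (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mod}]
Consider a context that produces $s$, with functions $f_Y$. It is in $C$ iff
there is a world $s'$ such that
\begin{quote}
$(*)$\quad $\varphi$ is false in $s'$, and every $Y\notin\vec X$ with
$s'(Y)\ne s(Y)$ is a non-root with $s'(Y)=f_Y(s'(\PA_Y))$.
\end{quote}
Indeed, the world of AC2(a) satisfies $(*)$. Conversely, given $s'$, take
$\vec x'=s'(\vec X)$ and let $\vec W$ consist of the variables outside $\vec X$
on which $s'$ and $s$ agree.

Let $s'$ be a forced alternative of height at most $d$, and let $Y\notin\vec X$
have $s'(Y)\ne s(Y)$. By FA2, $b_Y\ne a_Y$, since $\kappa_Y(s(Y)\mid a_Y)=k_Y$.
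So $L_Y^d(b_Y)=\{s'(Y)\}$. By Lemma~\ref{lem:free}, $s'$ satisfies $(*)$ in
every $d$-live context. Thus $d(C)\le d$.

For the converse, let $d=d(C)<\infty$. Each set $L_Y^d(b)$ is nonempty, since
some type has rank $0$. If it does not contain $s(Y)$, it is a singleton. This
is clear for binary $Y$, and for deterministic $Y$ the set is always a singleton
or the whole range. Define a context that agrees with $s$ on the roots by
\[
f_Y(b)=
\begin{cases}
s(Y)&\text{if } s(Y)\in L^d_Y(b),\\
\text{the unique member of } L_Y^d(b)&\text{otherwise.}
\end{cases}
\]
This context is $d$-live, so some $s'$ satisfies $(*)$ in it. Let
$Y\notin\vec X$ have $s'(Y)\ne s(Y)$, and let $b=s'(\PA_Y)$. Then
$s(Y)\notin L_Y^d(b)=\{s'(Y)\}$. This is possible only in the middle case of
Lemma~\ref{lem:free}. Hence $\kappa(b)+k_Y\le d$, and FA1 and FA2 hold. So $s'$
is a forced alternative of height at most $d$. The last assertion of the theorem
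follows from Corollary~\ref{cor:main}.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Balke, A. and J. Pearl (1994). Counterfactual probabilities:
computational methods, bounds and applications. In \emph{Proc.\ UAI}.
\item Blanchard, T. and J. Schaffer (2017). Cause without default. In
\emph{Making a Difference}. Oxford University Press.
\item Cheng, T., R. Mao, J. Pearl, and A. Li (2026). General sample size
analysis for probabilities of causation: a delta method approach.
arXiv:2602.17070.
\item Durrett, R. (2019). \emph{Probability: Theory and Examples}, 5th ed.
Cambridge University Press.
\item Genin, K. and K. T. Kelly (2017). The topology of statistical
verifiability. In \emph{Proc.\ TARK}.
\item Goldszmidt, M. and J. Pearl (1996). Qualitative probabilities for default
reasoning, belief revision, and causal modeling. \emph{Artificial Intelligence}
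84.
\item Haghighat, A. and D. Janzing (2026). Formalizing and falsifying causal
pathways of rare events. arXiv:2605.31254.
\item Halpern, J. Y. (2008). Defaults and normality in causal structures. In
\emph{Proc.\ KR}. arXiv:0806.2140.
\item Halpern, J. Y. (2015). A modification of the Halpern-Pearl definition of
causality. In \emph{Proc.\ IJCAI}.
\item Halpern, J. Y. and C. Hitchcock (2010). Actual causation and the art of
modeling. In \emph{Heuristics, Probability and Causality}. College Publications.
\item Halpern, J. Y. and C. Hitchcock (2015). Graded causation and defaults.
\emph{British Journal for the Philosophy of Science} 66.
\item Halpern, J. Y. and J. Pearl (2005). Causes and explanations: a
structural-model approach. Part I: Causes. \emph{British Journal for the
Philosophy of Science} 56.
\item Hiddleston, E. (2005). Causal powers. \emph{British Journal for the
Philosophy of Science} 56.
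\item Hitchcock, C. (2007). Prevention, preemption, and the principle of
sufficient reason. \emph{Philosophical Review} 116.
\item Hitchcock, C. and J. Knobe (2009). Cause and norm. \emph{Journal of
Philosophy} 106.
\item Ibeling, D. and T. Icard (2021). A topological perspective on causal
inference. arXiv:2107.08558.
\item Icard, T. F., J. F. Kominsky, and J. Knobe (2017). Normality and actual
causal strength. \emph{Cognition} 161.
\item Kahneman, D. and D. T. Miller (1986). Norm theory: comparing reality to
its alternatives. \emph{Psychological Review} 93.
\item Li, A., R. Mao, and J. Pearl (2022). Probabilities of causation: adequate
size of experimental and observational samples. arXiv:2210.05027.
\item Li, A., S. Mueller, X. Shu, and J. Pearl (2026). $\epsilon$-identifiability
of causal quantities. In \emph{Proc.\ AISTATS}. arXiv:2301.12022.
\item Rosenbaum, P. R. and D. B. Rubin (1983). The central role of the
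propensity score in observational studies for causal effects. \emph{Biometrika}
70.
\item Spohn, W. (1988). Ordinal conditional functions: a dynamic theory of
epistemic states. In \emph{Causation in Decision, Belief Change, and
Statistics}, vol.\ 2.
\item Tian, J. and J. Pearl (2000). Probabilities of causation: bounds and
identification. \emph{Annals of Mathematics and Artificial Intelligence} 28.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}.
Springer.
\end{list}}

\end{document}
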